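\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\opt}{\mathrm{OPT}}

\title{From Stability to Second Differences:\\
A Short Analysis of Curvature-Adaptive FTPL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an approximate optimization oracle, Follow-the-Perturbed-Leader (FTPL) has $O(\sqrt T)$ regret against non-convex Lipschitz losses. Charikar, Pabbaraju and Tewari recently proved a regret bound for FTPL with a growing noise scale that also benefits from curvature, and yields rates between $O(\sqrt T)$ and $O(\log T)$. Their proof relies on a delicate stability estimate for perturbed minimizers due to Suggala and Netrapalli. We prove their theorem from first principles in about a page. We track the optimal value of the perturbed problem, and charge each round to a second difference of this value in the direction of the new loss. Moving the noise along the coordinate axes bounds this difference for every Lipschitz loss, and evaluating at a midpoint bounds it under strong convexity. The argument also sharpens the theorem: the constants $125$ and $2$ both become $1$, and the oracle error is paid only once per round.
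\end{abstract}

\section{Introduction}

The regret achievable in online optimization depends on the curvature of the losses. Over $T$ rounds, it is $O(\sqrt T)$ for convex Lipschitz losses \citep{zinkevich} and $O(\log T)$ for strongly convex ones \citep{hazan}, and one algorithm can attain these rates and those in between \citep{bartlett}. \citet{cpt} extended this adaptivity to non-convex losses. Their main theorem bounds the regret of Follow-the-Perturbed-Leader (FTPL) under any non-decreasing schedule of noise scales. Each round contributes the smaller of two terms, one decreasing in the noise scale and the other in the curvature accumulated so far.

Their proof controls the distance between the oracle's outputs before and after a new loss is added. Its hardest step, the bound on this distance without convexity, is imported from \citet{sn}. That bound in turn needs two approximate monotonicity lemmas, a case split according to how much of the distance a given coordinate carries, and an inequality with the unknown distance on both sides. Since regret is defined by function values alone, one may ask:
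\begin{quote}
\emph{Can the regret of non-convex FTPL be bounded without controlling how far its iterates move?}
\end{quote}

We show that it can. Let $\Phi_\rho(F)$ be the expected minimum of a function $F$ after a random linear perturbation of scale $\rho$. If $F$ is the sum of the past losses and $f$ is the new one, the learner's expected loss exceeds the increase in $\Phi_\rho$ by at most the oracle error plus
\[
2\Phi_\rho(F)-\Phi_\rho(F-f)-\Phi_\rho(F+f).
\]
This second difference does not involve the oracle, and can be bounded by substituting suitable points into the infima. Our contributions are the following.
\begin{itemize}
\item \textbf{A short, self-contained proof.}
We obtain Theorem~1 of \citet{cpt} from one lemma on second differences and a telescoping sum. The proof uses no stability estimate for minimizers, no auxiliary sequence of oracle calls, and no reduction to oblivious adversaries.

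\item \textbf{A sharper bound.}
Under the same assumptions, we reduce both leading constants to $1$ and remove every oracle error term from the per-round minimum. This also shortens the analysis of their rule for tuning the noise.
\end{itemize}

\section{Related Works}

\paragraph{Non-Convex FTPL.}
FTPL goes back to \citet{hannan} and \citet{kv}. \citet{agh} proved that exponential linear perturbations give regret $O(\mathrm{poly}(d)T^{2/3})$ for non-convex Lipschitz losses on a bounded subset of $\R^d$, and $O(\sqrt T)$ when $d=1$. \citet{sn} obtained the $\sqrt T$ rate in every dimension. We keep two ideas from these papers. Shifting one noise coordinate at a time, and paying for the shift by memorylessness, is from \citet{agh}. Taking the shift proportional to the dimension times the Lipschitz constant is from \citet{sn}. Both papers apply the shift to the minimizer, whereas we apply it to the minimum value.

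\paragraph{Potential-Based Analyses.}
For linear losses, \citet{alst} analyze FTPL by telescoping the expected perturbed optimum, also with time-varying scales, and bound the per-round cost through its Hessian. Our potential and telescoping sum are the non-linear versions of theirs. \citet{sn2} give a duality-inspired analysis of optimistic FTPL for non-convex losses. It takes stability as a hypothesis, which is verified for exponential noise by appeal to \citet{sn}.

\paragraph{Second Differences.}
Testing a symmetric second difference of an optimal value at a pair of points is the device behind \v{S}mulian's differentiability criterion in Banach space theory. Bounding the loss of a minimizer of $F$ by $\inf F-\inf(F-f)$ is familiar from loss-augmented inference in structured prediction \citep{tsoch}. Our curvature estimate is a form of the usual duality between strong convexity and smoothness. The step that we have not seen in earlier analyses is \eqref{eq:compare} below, which bounds the second difference in an arbitrary Lipschitz direction by an average of $d$ second differences in linear directions.

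\section{Adaptive FTPL}
\label{sec:ftpl}

\paragraph{Problem Setup.}
We work in the model of \citet{cpt}. The decision set $\mcX\subseteq\R^d$ has $\ell_\infty$ diameter $D\in(0,\infty)$. In round $t$, a learner selects $x_t\in\mcX$ while an adversary selects $f_t:\mcX\to\R$. Each sees all earlier rounds, but not the other's current choice or randomness. Every loss is $L$-Lipschitz with $L>0$, meaning $|f_t(x)-f_t(y)|\le L\|x-y\|_1$ on $\mcX$. We write $F_t=f_1+\dots+f_t$, with $F_0=0$, and
\[
\regret_T:=\sum_{t=1}^T f_t(x_t)-\inf_{x\in\mcX}F_T(x).
\]

\paragraph{Curvature.}
A function $F$ on a convex set $\mcX$ has strong convexity constant $S>0$ if
\begin{equation}
\label{eq:sc}
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac S2\|y-x\|_1^2
\qquad\text{for all }x,y\in\mcX.
\end{equation}
In all other cases the constant is $S=0$, and we read $1/0$ as $+\infty$.\footnote{Convexity of $\mcX$ when $S>0$ is implicit in \citet{cpt}, whose proof uses first-order optimality at a minimizer. It cannot be dropped. On $[-2,-1]\cup[1,2]$, the losses $x^2/2\pm x$ with independent uniform signs give $F_t$ satisfying \eqref{eq:sc} with $S=t$, yet force expected regret $\Omega(\sqrt T)$.}

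\paragraph{Approximate Optimization Oracle.}
For bounded $F:\mcX\to\R$ and $z\in\R^d$, denote the value of the perturbed problem by
\[
V_F(z):=\inf_{x\in\mcX}\big\{F(x)-\langle z,x\rangle\big\}.
\]
The learner can call an oracle $\mcO_{\alpha,\beta}(F,z)$, where $\alpha,\beta\ge0$, whose output $\hat x\in\mcX$ obeys
\begin{equation}
\label{eq:oracle}
F(\hat x)-\langle z,\hat x\rangle\le V_F(z)+\alpha+\beta\|z\|_1 .
\end{equation}

\begin{algorithm}[H]
\caption{Adaptive FTPL \citep{cpt}}
\label{alg:ftpl}
\begin{algorithmic}[1]
\State \textbf{Input:} oracle $\mcO_{\alpha,\beta}$, noise scales $0\le\rho_1\le\rho_2\le\cdots$
\For{$t=1,\dots,T$}
\State Draw a fresh $\sigma_t\in\R^d$ with independent exponential coordinates of mean $1$
\State Play $x_t=\mcO_{\alpha,\beta}(F_{t-1},\rho_t\sigma_t)$ and receive $f_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $S_t$ be the strong convexity constant of $F_t$. Theorem~1 of \citet{cpt} states that the expected regret of Algorithm~\ref{alg:ftpl} is at most
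\begin{multline}
\label{eq:cpt}
\sum_{t=1}^T\min\left\{\frac{125L^2d^2D}{\rho_t}+\frac{\alpha+\beta\rho_td}{20}+2\beta dL,\;
\frac{2L^2}{S_t}+2L\sqrt{\frac{2(\alpha+\beta\rho_td)}{S_t}}\right\}\\
+dD\rho_T+\alpha T+d\beta\sum_{t=1}^T\rho_t .
\end{multline}
We prove the following bound, which is at most \eqref{eq:cpt} term by term.

\begin{restatable}[Adaptive FTPL Regret]{theorem}{mainTheorem}
\label{thm:main}
Suppose that $\mcX$ has $\ell_\infty$ diameter $D$, each $f_t$ is $L$-Lipschitz in the $\ell_1$ norm, and $F_t$ has strong convexity constant $S_t\ge0$. Then Algorithm~\ref{alg:ftpl} satisfies
\[
\E[\regret_T]\le\sum_{t=1}^T\min\left\{\frac{L^2d^2D}{\rho_t},\frac{L^2}{S_t}\right\}
+dD\rho_T+\alpha T+d\beta\sum_{t=1}^T\rho_t .
\]
\end{restatable}

The adversary may be adaptive, and $\rho_t$ may depend on the rounds before $t$. When this makes $S_t$ or $\rho_t$ random, the right-hand sides of our regret bounds are understood in expectation. The full proof is in Appendix~\ref{sec:proofs}; we first describe its three steps.

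\paragraph{Proof Sketch.}
The potential is $\Phi_\rho(F)=\E\,V_F(\rho\sigma)$. First, $x_t$ is a feasible point for the perturbed problem with the new loss \emph{subtracted}. Hence, up to the oracle error, the learner's expected loss is at most the backward difference $\Phi_{\rho_t}(F_{t-1})-\Phi_{\rho_t}(F_{t-1}-f_t)$.

Second, we exchange this for the forward difference $\Phi_{\rho_t}(F_{t-1}+f_t)-\Phi_{\rho_t}(F_{t-1})$, at the price of a second difference. The loss enters this price only through $f_t(x)-f_t(y)$, which is at most the average over $j$ of $dL|x_j-y_j|$. It is therefore enough to consider the linear functions $x\mapsto dLx_j$. Adding one of these merely shifts a coordinate of the noise, and the price is at most $(dL)^2D/\rho_t$. Under strong convexity, the midpoint of $x$ and $y$ gives the alternative bound $L^2/S_t$.

Third, the forward differences telescope to at most $\inf F_T+dD\rho_T$.

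\subsection{Choosing the noise scales}

\citet{cpt} tune $\rho_t$ by following the leader on their own regret bound. Keeping their constants, fix $r>0$ and put
\[
g_t(\rho):=\min\left\{\frac{125L^2d^2D}{\rho},\frac{2L^2}{S_t}\right\},\qquad
\Psi_t(\rho):=dD\rho+\sum_{i=1}^tg_i(\rho),\qquad
\opt^0_t(r):=\min_{\rho\ge r}\Psi_t(\rho).
\]
Let $\opt_T^{\alpha,\beta}(r)$ be the infimum of \eqref{eq:cpt} over all schedules $r\le\rho_1\le\dots\le\rho_T$. For completeness, we recover their guarantee for this rule. The argument, also in Appendix~\ref{sec:proofs}, is theirs, except that Theorem~\ref{thm:main} leaves no error terms inside the minimum to be estimated.

\begin{restatable}[Tuning Guarantee]{theorem}{tuning}
\label{thm:tuning}
Let $\rho_t$ be the smallest minimizer of $\Psi_{t-1}$ on $[r,\infty)$. This schedule is non-decreasing. If $\beta\le c/T$, then with $C=2+c/D+125L^2d/r^2$,
\[
\E[\regret_T]\le C\cdot\opt_T^0(r)+\alpha T\le C\cdot\opt_T^{\alpha,\beta}(r).
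\]
\end{restatable}

The middle expression is stated without $\alpha T$ by \citet{cpt}. This term is needed when $\alpha$ is unrestricted, and can be absorbed into the constant when $\alpha=O(1/T)$.

For $\alpha,\beta=O(1/T)$, evaluating $\Psi_T$ at $r\sqrt T$ and at $r$ gives
\[
\E[\regret_T]=O\Big(\min\Big\{\sqrt T,\;1+\sum_{t=1}^T1/S_t\Big\}\Big),
\]
with $d,D,L,r$ held fixed. These are their curvature-adaptive rates. The regret is always $O(\sqrt T)$. If $S_t\ge t^\gamma$, it is $O(T^{1-\gamma})$ for $\frac12<\gamma<1$, $O(\log T)$ for $\gamma=1$, and $O(1)$ for $\gamma>1$.

\section{Conclusion}

The two terms in the curvature-adaptive regret bound are two estimates of the same second difference of the perturbed optimal value. Working with this value reduces a non-convex Lipschitz loss to $d$ linear ones, and confines the oracle error to a single line. Our argument concerns the upper bound only; the lower bound of \citet{cpt} is a separate result that we have not revisited.

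\appendix
\section{Proofs from Section~\ref{sec:ftpl}}
\label{sec:proofs}

Translating $\mcX$ only adds a constant to each perturbed objective, so we may assume $\mcX\subseteq[-D,0]^d$. For $v\in[0,\infty)^d$ we then have $0\le-\langle v,x\rangle\le D\|v\|_1$ on $\mcX$, and therefore
\begin{equation}
\label{eq:mono}
0\le V_F(z+v)-V_F(z)\le D\|v\|_1\qquad\text{for all }z\in\R^d.
\end{equation}
In particular, $\Phi_\rho(F):=\E_\sigma V_F(\rho\sigma)$ is finite for bounded $F$. Here $\sigma$ has independent exponential coordinates of mean $1$, and is independent of the game.

\begin{lemma}[Second Difference Bound]
\label{lem:second}
Let $F$ be bounded, let $f$ be $L$-Lipschitz, and let $S$ be the strong convexity constant of $F+f$. For every $\rho\ge0$,
\[
2\Phi_\rho(F)-\Phi_\rho(F-f)-\Phi_\rho(F+f)\le\min\left\{\frac{L^2d^2D}{\rho},\frac{L^2}{S}\right\}.
\]
\end{lemma}

\begin{proof}
The left-hand side is $\E\,\Delta(Z)$, where $Z=\rho\sigma$ and $\Delta:=2V_F-V_{F-f}-V_{F+f}$. Fix $z\in\R^d$, write $H(x):=F(x)-\langle z,x\rangle$, and let $x,y\in\mcX$ be arbitrary.

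\paragraph{The Lipschitz bound.}
Assume $\rho>0$ and put $h:=dL$. Of the points $x$ and $y$, substitute the one with the larger $j$th coordinate into $V_F(z+he_j)$, and the other into $V_F(z-he_j)$. This gives
\[
V_F(z+he_j)+V_F(z-he_j)\le H(x)+H(y)-h|x_j-y_j|.
\]
The average of the right-hand side over $j=1,\dots,d$ is
\[
H(x)+H(y)-L\|x-y\|_1\le(H-f)(x)+(H+f)(y),
\]
and the infimum of the last expression over $x,y$ is $V_{F-f}(z)+V_{F+f}(z)$. Hence
\begin{equation}
\label{eq:compare}
\Delta(z)\le\frac1d\sum_{j=1}^d\big[2V_F(z)-V_F(z-he_j)-V_F(z+he_j)\big].
\end{equation}
The $j$th summand is $u(z)-u(z+he_j)$, where $u(z):=V_F(z)-V_F(z-he_j)$ lies in $[0,hD]$ by \eqref{eq:mono}. By memorylessness, the law of $Z$ given $Z_j\ge h$ is the law of $Z+he_j$. Since $\Pr[Z_j<h]\le h/\rho$,
\[
\E\,u(Z)\le\Pr[Z_j<h]\cdot hD+\Pr[Z_j\ge h]\cdot\E\,u(Z+he_j)\le\frac{h^2D}{\rho}+\E\,u(Z+he_j).
\]
So each summand in \eqref{eq:compare} has expectation at most $h^2D/\rho=L^2d^2D/\rho$.

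\paragraph{The curvature bound.}
Assume $S>0$, and put $w:=(x+y)/2\in\mcX$ and $\delta:=\|x-y\|_1$. Adding the inequalities \eqref{eq:sc} for $H+f$ from $w$ to $x$ and from $w$ to $y$ gives
\[
2(H+f)(w)\le(H+f)(x)+(H+f)(y)-S\delta^2/4 .
\]
Subtracting $2f(w)\ge2f(x)-L\delta$, we obtain
\[
2V_F(z)\le2H(w)\le(H-f)(x)+(H+f)(y)+L\delta-S\delta^2/4 .
\]
As $L\delta-S\delta^2/4\le L^2/S$, taking the infimum over $x,y$ shows that $\Delta(z)\le L^2/S$.
\end{proof}

The regret bound now follows by telescoping.

\mainTheorem*
\begin{proof}
Let $z=\rho_t\sigma_t$. Substituting $x_t$ into $V_{F_{t-1}-f_t}(z)$ and using \eqref{eq:oracle},
\[
f_t(x_t)+V_{F_{t-1}-f_t}(z)\le F_{t-1}(x_t)-\langle z,x_t\rangle\le V_{F_{t-1}}(z)+\alpha+\beta\|z\|_1 .
\]
Let $\E_t$ denote expectation given $f_t$, $\rho_t$ and the earlier rounds; $\sigma_t$ is independent of these. Put $b_t:=\min\{L^2d^2D/\rho_t,\,L^2/S_t\}+\alpha+d\beta\rho_t$ and $\rho_0:=0$. Then
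\begin{align*}
\E_tf_t(x_t)
&\le\Phi_{\rho_t}(F_{t-1})-\Phi_{\rho_t}(F_{t-1}-f_t)+\alpha+d\beta\rho_t\\
&\le\Phi_{\rho_t}(F_t)-\Phi_{\rho_t}(F_{t-1})+b_t &&\text{(Lemma~\ref{lem:second})}\\
&\le\Phi_{\rho_t}(F_t)-\Phi_{\rho_{t-1}}(F_{t-1})+b_t &&\text{(by \eqref{eq:mono}, as $\rho_{t-1}\le\rho_t$).}
\end{align*}
We have $\Phi_0(F_0)=0$, and \eqref{eq:mono} gives $\Phi_{\rho_T}(F_T)\le\inf_{\mcX}F_T+dD\rho_T$. Summing over $t$ therefore yields
\[
\sum_{t=1}^T\E_tf_t(x_t)-\inf_{x\in\mcX}F_T(x)\le dD\rho_T+\sum_{t=1}^Tb_t .
\]
The expectation of the left-hand side is $\E[\regret_T]$, which proves the theorem.
\end{proof}

It remains to verify the consequence for the tuned schedule.

\tuning*
\begin{proof}
Each $\Psi_t$ is continuous on $[r,\infty)$ and tends to infinity, so the schedule is well defined, with $\rho_1=r$. For $r\le\rho<\rho_t$ we have $\Psi_{t-1}(\rho)>\Psi_{t-1}(\rho_t)$ and $g_t(\rho)\ge g_t(\rho_t)$. Such a $\rho$ cannot minimize $\Psi_t$, so $\rho_{t+1}\ge\rho_t$.

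Write $O_t:=\opt_t^0(r)$ and $A:=125L^2d^2D$. Then
\[
O_t=\Psi_{t-1}(\rho_{t+1})+g_t(\rho_{t+1})\ge O_{t-1}+g_t(\rho_t)-\Big(\frac A{\rho_t}-\frac A{\rho_{t+1}}\Big),
\]
and summing gives $\sum_tg_t(\rho_t)\le O_T+A/r$. Also $dDr\le dD\rho_t\le dD\rho_{T+1}\le O_T$ for all $t\le T$. The bound of Theorem~\ref{thm:main} is thus at most
\[
(2+\beta T/D)\,O_T+A/r+\alpha T\le C\,O_T+\alpha T.
\]
Finally, at any schedule $r\le\rho'_1\le\dots\le\rho'_T$, the expression \eqref{eq:cpt} is at least $\Psi_T(\rho'_T)+\alpha T$. Hence $O_T+\alpha T\le\opt_T^{\alpha,\beta}(r)$, which gives the second inequality since $C\ge1$.
\end{proof}

\end{document}
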